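\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qedbox}{\hfill\rule{2mm}{2mm}}

\title{Capped Weights for Stochastic Chebyshev Expansions:\\
A Short Proof of the Optimal Degree Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral-sums such as the log-determinant can be estimated without bias by stopping a Chebyshev series at a random degree. Han, Avron and Shin determined the degree distribution that minimizes a natural bound on the variance for a given expected degree. Their proof solves the KKT conditions of finite-dimensional truncations and passes to the limit with Berge's maximum theorem. In this paper, we prove optimality in a single line with two elementary inequalities. The first caps the weights of the objective, and the second completes a square. The argument works directly in infinite dimension and covers every positive real expected degree. It also gives uniqueness and a stability bound.
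\end{abstract}

\section{Introduction}

Many objectives in machine learning contain a {\em spectral-sum} $\mathtt{tr}(f(A))$ of a large symmetric matrix $A$, e.g., with $f(x)=\log x$ for Gaussian processes or $f(x)=x^{1/2}$ for matrix completion. Such a term can be estimated from matrix-vector products once $f$ is replaced by a truncated Chebyshev series \cite{hmas}, at the price of a bias. Han, Avron and Shin \cite{has} remove the bias by drawing the degree at random and re-weighting the coefficients (see \cite{mcleish,rg} for this device in other settings). Their main result \cite[Theorem 3]{has} identifies the best degree distribution for a given expected degree $N$. It keeps an initial block of terms with certainty and has a geometric tail.

The answer is simple, but the proof in \cite{has} is not. It first tries the Cauchy--Schwarz inequality, whose equality case has a negative probability when $N$ is large. It then restricts the degree to at most $T$, solves a KKT system with $T+3$ multipliers, and lets $T\to\infty$ using a continuity estimate and Berge's maximum theorem.

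The same obstacle, that probabilities may not exceed one, has been handled in several ways in related problems. Luo and Sch\"afer \cite{ls} treat a finite horizon with general decreasing weights by KKT conditions, a lemma on the support, and compactness. For gradient sparsification, Wang et al.\ \cite{atomo} combine Cauchy--Schwarz with an exchange lemma that sets the offending probabilities to one, one at a time. Cui et al.\ \cite{cfpz} solve a continuous-time analogue. They treat a penalized problem by pointwise minimization, which is the shortest earlier argument that we know, and the fixed-budget problem by the maximum principle. The common form of these solutions, probabilities proportional to size and cut off at one, is also familiar from optimal resampling \cite{fc} and threshold sampling \cite{dlt}.

{\bf Contribution.}
We give a proof of \cite[Theorem 3]{has} that removes the obstacle before any minimization takes place. The objective is a weighted sum of non-negative terms, so capping its weights can only decrease it. We put the cap where it affects only terms that vanish at the claimed optimum, so nothing is lost there. The capped weights are then proportional to the squares of the claimed tail probabilities, and completing a square finishes the proof. We need no truncation of the problem, no differentiation or optimality conditions, no exchange argument, and no separate proof that a minimizer exists. We also verify the unbiasedness condition asserted in the theorem.

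The distribution and the use of tail probabilities are due to \cite{has}, and our second step is the usual proof of the Cauchy--Schwarz bound tried there. What we add is the capping step, which we have not seen used for this problem. We remark that modifying the data to obtain a tight bound has precedents in other setups. Kahal\'e \cite{kahale} passes to a lower convex hull to minimize a work-variance product, and \cite{benzing,bch} alter singular values to bound the error of unbiased low-rank approximations.

\section{Preliminaries}

\subsection{Chebyshev expansion}
Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\phi)=\cos j\phi$, so that $|T_j|\le 1$ on $[-1,1]$. Fix $f:[a,b]\to\mathbb R$ and $\rho>1$. As in \cite{has}, we assume that $z\mapsto f(\frac{b-a}{2}z+\frac{b+a}{2})$ is analytic and bounded in modulus by $U$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Bernstein's classical estimate \cite[Theorems 3.1 and 8.1]{trefethen} then gives, for $x\in[a,b]$,
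\begin{align}\label{eq:decay}
f(x)=\sum_{j=0}^\infty b_j\,T_j\!\left(\frac{2x-a-b}{b-a}\right),\qquad |b_j|\le 2U\rho^{-j}.
\end{align}
Our proofs use only the consequence $\sum_j|b_j|<\infty$, and only for the unbiasedness condition.

\subsection{Random degrees and their tails}
A {\em degree distribution} is a probability distribution $q=\{q_i\}_{i=0}^\infty$ on the non-negative integers. Its {\em tails} are $s_j:=\sum_{i\ge j}q_i$. They determine $q$ through $q_i=s_i-s_{i+1}$, and exchanging the order of summation gives
\begin{align}\label{eq:mean}
\sum_{j=1}^\infty s_j=\sum_{i=1}^\infty i\,q_i .
\end{align}
When all tails are positive, the re-weighted truncations of \eqref{eq:decay} are
\begin{align}\label{eq:estimator}
\widehat p_n(x):=\sum_{j=0}^n\frac{b_j}{s_j}\,T_j\!\left(\frac{2x-a-b}{b-a}\right),\qquad n=0,1,\dots
\end{align}

\section{Optimal stochastic Chebyshev expansions}

\subsection{The variance bound}
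If $n$ is drawn from $q$, the $j$-th coefficient of $\widehat p_n$ is $b_j/s_j$ with probability $s_j$ and zero otherwise. It has mean $b_j$ and variance $b_j^2(1/s_j-1)$. By orthogonality and \eqref{eq:decay}, the mean squared error of $\widehat p_n$ in the Chebyshev weighted norm is at most $2\pi U^2\,V(q)$, where
\begin{align*}
V(q):=\sum_{j=1}^\infty\rho^{-2j}\,\frac{\sum_{i<j}q_i}{1-\sum_{i<j}q_i}
=\sum_{j=1}^\infty\rho^{-2j}\left(\frac1{s_j}-1\right).
\end{align*}
We set $V(q)=\infty$ if some tail is zero. This motivates the problem posed in \cite{has}:
\begin{align}\label{eq:problem}
\min_{q}\ V(q)\quad\text{subject to}\quad\sum_{i=1}^\infty i\,q_i=N,\quad\sum_{i=0}^\infty q_i=1,\quad q_i\ge0 .
\end{align}
For $N=0$ the only feasible point is $q_0=1$ and there is nothing to optimize, so we take $N>0$.

\subsection{Main result: the optimal degree distribution}

\begin{theorem}[Han, Avron and Shin]\label{thm:main}
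Let $\rho>1$ and $N>0$ be real, and let $K=\max\{0,\lceil N-\frac{\rho}{\rho-1}\rceil\}$. Problem \eqref{eq:problem} has the unique minimizer
\begin{align}\label{eq:opt}
q_i^*=\begin{dcases}
0&\text{for } i<K,\\
1-(N-K)(\rho-1)\rho^{-1}&\text{for } i=K,\\
(N-K)(\rho-1)^2\rho^{K-i-1}&\text{for } i>K.
\end{dcases}
\end{align}
Moreover, the polynomials \eqref{eq:estimator} built from $q^*$ obey the unbiasedness condition
\begin{align}\label{eq:unbiased}
\lim_{n\to\infty}\Big(\sum_{i>n}q_i^*\Big)\,\widehat p_n(x)=0\qquad\text{for all }x\in[a,b].
\end{align}
\end{theorem}

Appendix \ref{app:main} contains the complete proof. For integer $N$, the case treated in \cite{has}, our $K$ equals their $\max\{0,N-\lfloor\frac{\rho}{\rho-1}\rfloor\}$. The last exponent in \eqref{eq:opt} is the one used in the supplementary material of \cite{has}. The exponent $-i-1+N-K$ in their main text is a misprint, since with it the masses sum to one only when $N=2K$.

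Keeping the square that the proof discards shows that every nearly optimal distribution is close to $q^*$.

\begin{corollary}\label{cor:stable}
Let $c=(N-K)(\rho-1)\rho^K$, and let $t_j$ be the tails of $q^*$. For every feasible $q$ with positive tails $s_j$,
\begin{align*}
V(q)-V(q^*)\ \ge\ \frac1{c^2}\sum_{j=1}^\infty\frac{(s_j-t_j)^2}{s_j}\ \ge\ \frac1{c^2N}\Big(\sum_{j=1}^\infty|s_j-t_j|\Big)^2 .
\end{align*}
\end{corollary}

We prove this in Appendix \ref{app:stable}. The factor $c^{-2}$ is the Lagrange multiplier of the budget constraint, which links our proof to the pointwise method of \cite[Theorem 1]{cfpz}. Adapted to \eqref{eq:problem}, that method would introduce a penalty $\lambda$, minimize $\rho^{-2j}/s+\lambda s$ over $0<s\le1$ separately in the boundary and interior regimes, and tune $\lambda$ to the budget. It reaches the same lower bound. Capping makes these constrained subproblems unnecessary: the constraint $s_j\le1$ serves only to make the terms of $V$ non-negative, and one square then handles every index.

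\section{Conclusion}
We showed that the optimal degree distribution for stochastic Chebyshev expansions follows from capping the weights and completing a square. The key is to keep the constant $-1$ in each factor $1/s_j-1$. Dropping it, as the proof in \cite{has} does at the outset, leaves the minimizer unchanged. However, it is this constant that makes the first $K$ terms vanish at the optimum, and so allows their weights to be lowered at no cost.

\appendix
\section{Proof of theorems}

\subsection{Proof of Theorem \ref{thm:main}: optimal degree distribution}\label{app:main}

{\bf Feasibility.}
Put $\gamma=(N-K)(\rho-1)$ and $c=\gamma\rho^K$. Since $K\ge N-\frac{\rho}{\rho-1}$, we have $\gamma\le\rho$. If $K=0$ then $\gamma>0$. If $K\ge1$ then $K<N-\frac{\rho}{\rho-1}+1=N-\frac1{\rho-1}$, so $\gamma>1$. Hence, for $j\geq 1$,
\begin{align*}
t_j:=\min\{1,\,c\rho^{-j}\}=\begin{cases}1&\text{for } j\le K,\\ \gamma\rho^{K-j}&\text{for } j>K.\end{cases}
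\end{align*}
With $t_0:=1$, this positive sequence is non-increasing, tends to zero, and has differences $t_i-t_{i+1}=q_i^*$. Thus $q^*$ is a degree distribution with tails $t_j$. By \eqref{eq:mean}, its mean is $\sum_{j\ge1}t_j=K+\frac{\gamma}{\rho-1}=N$.

\medskip\noindent
{\bf Optimality and uniqueness.}
Let $q$ be feasible with tails $s_j$, so that $\sum_{j\ge1}s_j=N$. We may assume that all $s_j>0$, as otherwise $V(q)=\infty$. Then
\begin{align}\label{eq:key}
c^2\,V(q)\ \overset{(\dagger)}{\ge}\ \sum_{j=1}^\infty t_j^2\left(\frac1{s_j}-1\right)
\ \overset{(\ddagger)}{\ge}\ \sum_{j=1}^\infty\left(2t_j-s_j-t_j^2\right)
\ =\ N-\sum_{j=1}^\infty t_j^2 ,
\end{align}
where the last two series converge absolutely. Inequality $(\dagger)$ holds because $c\rho^{-j}\ge t_j$ and $s_j\le1$. It is an equality for $q=q^*$, because $c\rho^{-j}\ne t_j$ only when $t_j=1$, and then $1/t_j-1=0$. Inequality $(\ddagger)$ holds because the $j$-th terms differ by $(s_j-t_j)^2/s_j$, so it is an equality exactly when $q=q^*$. The right-hand side of \eqref{eq:key} does not depend on $q$. Therefore $q^*$ is the unique minimizer.

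\medskip\noindent
{\bf Unbiasedness condition.}
For $x\in[a,b]$, the bound $|T_j|\le1$ gives
\begin{align*}
\Big|\Big(\sum_{i>n}q_i^*\Big)\,\widehat p_n(x)\Big|\ \le\ \sum_{j=0}^n|b_j|\,\frac{t_{n+1}}{t_j}.
\end{align*}
The $j$-th term on the right is at most $|b_j|$ and tends to zero as $n\to\infty$. Since $\sum_j|b_j|<\infty$, dominated convergence yields \eqref{eq:unbiased}. \qedbox

\subsection{Proof of Corollary \ref{cor:stable}: stability}\label{app:stable}
The right-hand side of \eqref{eq:key} equals $c^2V(q^*)$, and the gap in $(\ddagger)$ is $\sum_{j\ge1}(s_j-t_j)^2/s_j$. This gives the first inequality. The second is the Cauchy--Schwarz inequality together with $\sum_{j\ge1}s_j=N$. \qedbox

\end{document}
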